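# One Design for All Rewards: The Price of Nonadaptive Preference Learning from K-Way Rankings Is 1 + B/K

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which subsets of $K$ out of $N$ items a human should rank in order to learn a $d$-dimensional Plackett-Luce model. The D-optimal design for this problem has $\binom NK$ variables and depends on the unknown parameter. Existing fixed designs optimize a parameter-free surrogate, and their guarantees lose a factor exponential in the range $B$ of the rewards. We show that both exponential costs can be avoided. Our design draws the $K$ items independently from the classical D-optimal distribution on single items, and is computed in polynomial time. When $d\gg K+B\log B$, it is within a factor $(1+B/K)(1+O(\log K/K))$ of the best design that knows the parameter, for all parameters at once. We prove a matching lower bound for every fixed design. We also characterize the low-dimensional regime, and show that for long lists the same design is asymptotically optimal under every smooth random utility model.

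## 1 Introduction

Reward models for search engines and language models are often trained on human rankings of small sets of items. Rankings are expensive and are usually ordered in large batches. One would therefore like to choose all the sets in advance, and to know how much is lost by doing so.

Thekumparampil et al. [1] posed this as a D-optimal design over all $K$-subsets of $N$ items under the Plackett-Luce (PL) model. The problem has two obstacles. First, it has $\binom NK$ variables, and the guarantee for the randomized Frank-Wolfe method of [1] involves work proportional to this number. Second, the Fisher information of a subset depends on the unknown parameter. The standard remedy [1, 2, 3] replaces it by a parameter-free matrix, at a cost exponential in the reward range $B$. This suggests that a good design must be adaptive unless $B$ is small.

We measure a fixed design by its *price*: the factor by which it needs more queries than an oracle that knows the parameter, to reach a confidence ellipsoid of the same volume. No adaptive strategy collects more Fisher information than this oracle. Our contributions are as follows.

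**(1)** We give a design that is computed in $O(Nd^2(d+\log\log N))$ operations, for any $K$ and without knowing $B$. In high dimension, its price is at most $(1+B/K)(1+O(\log K/K))$ at every parameter (Theorem 2).

**(2)** We prove that no fixed design has a smaller worst-case price, up to a factor $1-O(\log K/K)$ (Theorem 7). Adaptivity is thus worth a factor $\Theta(B)$ for pairs, and almost nothing when $K\gg B$. In contrast, an exact maximizer of the surrogate in [1] can have a price exponential in $B$ (Proposition 9).

**(3)** In low dimension, we determine the logarithm of the optimal price up to logarithmic terms (Theorem 10). It peaks at $\tilde\Theta(\sqrt B)$, when $d$ is near $\sqrt B$.

**(4)** The factor $1+B/K$ also bounds the loss in asymptotic squared error outside $o(d)$ directions. The information in all but a small fraction of the directions is realized after $\tilde O((d/K)(1+B/K))$ queries (Propositions 11 and 12).

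**(5)** For long lists, the price of the same design tends to 1 under every random utility model with a smooth positive noise density of finite Fisher information (Theorem 13).

All guarantees concern Fisher information. We do not prove finite-sample bounds on the ranking loss.

**Related work:** The closest works are the fixed designs in [1, 2]. Other recent methods use the feedback, or an estimate of the parameter, to choose the queries [4, 5, 6]. Our price is the reciprocal of the standardized maximin efficiency from statistics [7]. To our knowledge, its dependence on $K$, $B$ and $d$ was not known. Appendix A has more details.

Section 2 defines the problem. Section 3 presents the design and the main theorem, whose key step is proved in Section 4. Lower bounds are in Section 5, extensions are in Section 6, and Section 7 concludes.

## 2 Setting

Let $[n]=\{1,\dots,n\}$ and $h_n=\sum_{k\le n}1/k$. We write $\lambda_k(M)$ for the $k$-th smallest eigenvalue of $M$, and $c_0,c_1,\dots$ for positive absolute constants.

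The items have features $x_1,\dots,x_N$ that affinely span $\mathbb R^d$, where $d\ge4$ and $2\le K\le N$. Item $i$ has reward $u_i=x_i^\top\theta$ and weight $w_i=e^{u_i}$. For $B\ge1$, let
$$\Theta_B=\{\theta:\ \max_iu_i-\min_iu_i\le B\}.$$
We make no other assumption on the features or the parameter.

A query is a set $S$ of at most $K$ items. The human ranks it in stages. At stage $k$, a remaining item $i$ is chosen with probability $p_{ki}$ proportional to $w_i$. We set $p_{ki}=0$ for items already chosen. Equivalently, the items carry independent exponential clocks $\tau_i$ with rates $w_i$, and are ranked in the order in which they ring [8]. With $z_{ij}=x_i-x_j$, the Fisher information of the ranking is
$$I_\theta(S)=\mathbb E\sum_k\operatorname{Cov}_{i\sim p_k}(x_i)=\sum_{\{i,j\}\subseteq S}\omega_{ij}(S)\,z_{ij}z_{ij}^\top,\qquad \omega_{ij}(S)=\mathbb E\sum_kp_{ki}p_{kj}.\tag{1}$$

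A *design* $\pi$ is a distribution over queries. We define
$$\mathcal I_\theta(\pi)=\mathbb E_{S\sim\pi}I_\theta(S),\qquad D_\theta(\pi)=\det\mathcal I_\theta(\pi)^{1/d},\qquad \operatorname{price}_\theta(\pi)=\frac{\max_{\pi'}D_\theta(\pi')}{D_\theta(\pi)}.$$
The price is invariant under invertible affine maps of the features. The transcript of any adaptive strategy with $T$ queries has information $\sum_t\mathbb E\,I_\theta(S_t)$. This equals $T\mathcal I_\theta(\pi')$ for some design $\pi'$, so the numerator covers all adaptive strategies. Our object of study is
$$\mathsf P(d,K,B)=\sup_{N,\,x_1,\dots,x_N}\ \inf_\pi\ \sup_{\theta\in\Theta_B}\operatorname{price}_\theta(\pi).$$

We use four elementary facts.

**Lemma 1.**

(a) If $S\subseteq S'$, then $I_\theta(S)\preceq I_\theta(S')$.

(b) For any $x_0$, we have $I_\theta(S)\preceq\sum_{i\in S}(x_i-x_0)(x_i-x_0)^\top$.

(c) $\omega_{ij}(S)\le e^{-|u_i-u_j|}$.

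(d) If the changes in the rewards of $S$ lie in an interval of length $b$, then each $\omega_{ij}(S)$ changes by a factor of at most $e^{(K+2)b}$.

*Proof.* (a) The ranking of $S$ is a function of the ranking of $S'$.

(b) Bound each covariance in (1) by the second moment about $x_0$, and note that every item is chosen exactly once.

(c) Let $u_i\ge u_j$, and bound $p_{ki}$ by the indicator that $i$ remains. Then $\omega_{ij}$ is at most the probability that $j$ precedes $i$, which is $w_j/(w_i+w_j)$.

(d) Each choice probability changes by a factor of at most $e^b$. The probability of a ranking is a product of at most $K$ of them. ∎

By (a), padding a query to exactly $K$ items can only help.

## 3 A Fixed Design for Learning to Rank

### 3.1 Design

Let $\mu$ be a distribution on single items, with feature mean $\bar x$ and feature covariance $\Sigma$. We require
$$(x_i-\bar x)^\top\Sigma^{-1}(x_i-\bar x)\le d+1\qquad\text{for all }i\in[N].\tag{2}$$
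By the Kiefer-Wolfowitz theorem [9], the D-optimal design for linear regression with an intercept satisfies (2) with $d$ in place of $d+1$. Khachiyan's Frank-Wolfe method [10], run on the vectors $(1,x_i)$ with relative accuracy $1/(d+1)$, attains (2) in $O(Nd^2(d+\log\log N))$ arithmetic operations.

> **Algorithm 1** (independent design $\pi_\mu$)
> 1. Compute a distribution $\mu$ that satisfies (2).
> 2. For each query, draw $K$ items independently from $\mu$ and discard repeats.

We work in the standardized features $y_i=\Sigma^{-1/2}(x_i-\bar x)$. They satisfy
$$\mathbb E_\mu y=0,\qquad\mathbb E_\mu yy^\top=I,\qquad\|y_i\|^2\le d+1,\qquad\mu_i\le\frac2{d+2}.\tag{3}$$
To see the last bound, note that $\mu_i(1+\|y_i\|^2)\le1$, because the vectors $(1,y_i)$ have identity second moment. Also $\mu_i(d+1-\|y_i\|^2)\le1$, because these terms are nonnegative and sum to 1. Adding the two inequalities gives the bound.

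### 3.2 Efficiency Analysis

Define
$$\Gamma=\frac{K+B+5\ln(4K+4B)}{K-1}.$$
Uniformly in $B$, we have $\Gamma=(1+B/K)(1+O(\log K/K))$ and $\Gamma\le12(1+B/K)$.

**Theorem 2.** For every set of items, every $B\ge1$ and every $\theta\in\Theta_B$,
$$\operatorname{price}_\theta(\pi_\mu)\le\Gamma\exp\left(\frac{8K+2Bh_d}{d}\right).$$

The exponential factor tends to 1 when $d\gg K+B\log B$. The theorem follows from a factorization that separates two kinds of loss. The matrix $M$ below accounts for items that have no close competitor in their query. The matrix $C$ accounts for the few directions that measure distances between well-separated rewards.

**Proposition 3.** For every $\theta\in\Theta_B$, there are positive definite matrices $C$ and $M$ such that, in standardized features,
$$\mathcal I_\theta(\pi_\mu)\succeq Ke^{-8(K-1)/d}\,CM^{-1}C,\qquad\operatorname{tr}M\le(d+1)\Gamma,\qquad\lambda_k(C)\ge e^{-B/k}\ \text{ for all }k\in[d].$$

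*Proof of Theorem 2.* By Lemma 1(b) and (3), every design $\pi$ satisfies
$$\operatorname{tr}\mathcal I_\theta(\pi)\le K(d+1).\tag{4}$$
The AM-GM inequality then gives $D_\theta(\pi)\le K(1+1/d)$. By Proposition 3, $\det C\ge e^{-Bh_d}$ and $\det M^{1/d}\le(1+1/d)\Gamma$. Hence
$$D_\theta(\pi_\mu)\ge\frac{K}{(1+1/d)\Gamma}\exp\left(-\frac{8(K-1)+2Bh_d}d\right).\tag{5}$$
Divide the two bounds and use $(1+1/d)^2\le e^{2/d}$. ∎

## 4 Information of Independently Drawn Lists

This section proves Proposition 3. We shift the rewards so that $w_i\in[1,e^B]$. Draw one item $i\sim\mu$, let $y$ be its standardized feature, and let $\tau$ be its clock. The distribution function and density of $\tau$ are
$$F(t)=\sum_i\mu_i(1-e^{-w_it}),\qquad f=F'.$$
For $s>0$, $v\in[0,1]$ and integers $m\ge0$, define
$$g_s(v)=1-F(s)+F(vs),\qquad R_m(s)=\int_0^1g_s(v)^m\,dv,\qquad\psi(s)=(K-1)\,sf(s)R_{K-2}(s).$$
The function $g_s$ is nonnegative, increasing and concave, and $g_s(1)=1$.

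### 4.1 Reduction to a Single Clock

**Lemma 4.** $\mathcal I_\theta(\pi_\mu)\succeq Ke^{-8(K-1)/d}\ \mathbb E\big[\psi(\tau)\operatorname{Cov}(y\mid\tau)\big]$.

*Proof.* Fix $S$, and let $W(t)$ be the total weight of its clocks that have not rung by time $t$. Given the ranking, a stage with total weight $W$ has expected duration $1/W$. Therefore
$$\omega_{ij}(S)=\mathbb E\int_0^\infty\frac{w_iw_j\mathbf 1\{\tau_i,\tau_j>t\}}{W(t)}\,dt.$$
Write $1/W(t)=\int_t^\infty e^{-(s-t)W(t)}ds$ and use the independence of the clocks. This gives
$$\omega_{ij}(S)=w_iw_j\int_0^\infty e^{-(w_i+w_j)s}\int_0^s\prod_{l\in S\setminus\{i,j\}}\big(1-e^{-w_lt}+e^{-w_ls}\big)\,dt\,ds.\tag{6}$$

We now average over $S\sim\pi_\mu$, keeping only the event that $i$ and $j$ are each drawn exactly once. There are $K(K-1)$ choices for their positions. Every factor of the product lies in $[0,1]$, so counting the other draws with multiplicity only decreases it.

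Let $\zeta=4/(d+2)$, so that $\mu_i+\mu_j\le\zeta$. Each of the other $K-2$ draws contributes
$$\sum_{l\ne i,j}\mu_l\big(1-e^{-w_lt}+e^{-w_ls}\big)\ge\big(g_s(t/s)-\zeta\big)_+.$$
Concavity gives $g_s(\zeta+(1-\zeta)v)-\zeta\ge(1-\zeta)g_s(v)$. After this change of variables,
$$\int_0^s\big(g_s(t/s)-\zeta\big)_+^{K-2}dt\ge(1-\zeta)^{K-1}sR_{K-2}(s).$$
Since $d\ge4$, we have $1-\zeta\ge e^{-8/d}$. Writing $f_i(s)=w_ie^{-w_is}$, we obtain
$$\mathcal I_\theta(\pi_\mu)\succeq e^{-8(K-1)/d}K(K-1)\int_0^\infty sR_{K-2}(s)\sum_{i<j}\mu_i\mu_jf_i(s)f_j(s)(y_i-y_j)(y_i-y_j)^\top ds.$$
The inner sum equals $f(s)^2\operatorname{Cov}(y\mid\tau=s)$, which proves the claim. ∎

### 4.2 The Harmonic Mean of the Weight

The weight $\psi$ can be arbitrarily small where $\mu$ has little mass. Its harmonic mean, however, is controlled for every $\mu$. This is the source of the factor $1+B/K$.

**Lemma 5.** For all $0<a<b$,
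$$\mathbb E\,\frac{\mathbf 1\{a\le\tau\le b\}}{\psi(\tau)}\le1+\frac{\ln(b/a)+\ln(K-1)}{K-1}.$$

*Proof.* Let $m=K-2$ and
$$G(s)=sR_m(s)=\int_0^s\big(1-F(s)+F(t)\big)^m dt.$$
The expectation in the lemma equals $\frac1{m+1}\int_a^bds/G(s)$. If $m=0$, then $G(s)=s$ and the claim is immediate. So let $m\ge1$.

Concavity gives $1-g_s(v)\le(1-v)g_s'(v)$. Integrating by parts,
$$m(R_{m-1}-R_m)=m\int_0^1g_s^{m-1}(1-g_s)\,dv\le\int_0^1(1-v)\,(g_s^m)'\,dv=R_m-g_s(0)^m.$$
Thus $mR_{m-1}\le(m+1)R_m$. Differentiating $G$,
$$G'(s)=1-mf(s)\,sR_{m-1}(s)\ge1-(m+1)f(s)G(s).$$
Divide by $G$ and integrate over $[a,b]$ to get
$$\int_a^b\frac{ds}{G(s)}\le\ln\frac{G(b)}{G(a)}+m+1.$$
Finally, $v\le g_s(v)\le1$ implies $\frac1{m+1}\le R_m\le1$. Hence $G(b)/G(a)\le(m+1)b/a$. ∎

### 4.3 Few Directions Are Poorly Measured

Set $\eta=1/(4K+4B)$, $a=\eta e^{-B}$ and $b=\ln(1/\eta)$. A clock with any rate in $[1,e^B]$ rings in $[a,b]$ with probability at least $1-2\eta$. Let
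$$\chi=\mathbf 1\{a\le\tau\le b\},\qquad r=y-\mathbb E[y\mid\tau],\qquad C_0=\mathbb E[\chi\,rr^\top].$$

**Lemma 6.** For all $k\in[d]$, we have $\lambda_k(C_0)\ge(1-2\eta)e^{-B/k}$.

*Proof.* Split $[0,B]$ into $k$ intervals of equal length, and group the items by the interval that contains their reward. Consider the vectors $\phi$ such that $\sum_{i\in A}\mu_i\phi^\top y_i=0$ for every group $A$. Since $\mathbb E_\mu y=0$, they form a subspace of codimension at most $k-1$.

Fix such a $\phi$ and a group $A$. Let $\bar w$ be the weight at the upper end of its interval. For $i\in A$, we have $f_i(t)\ge e^{-B/k}\bar we^{-\bar wt}$. Moreover, for every number $q$,
$$\sum_{i\in A}\mu_i(\phi^\top y_i-q)^2\ge\sum_{i\in A}\mu_i(\phi^\top y_i)^2.$$
Apply this with $q=\mathbb E[\phi^\top y\mid\tau=t]$. Then
$$\sum_{i\in A}\mu_i\int_a^bf_i(t)\big(\phi^\top y_i-\mathbb E[\phi^\top y\mid\tau=t]\big)^2dt\ge(1-2\eta)e^{-B/k}\sum_{i\in A}\mu_i(\phi^\top y_i)^2.$$
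Summing over the groups gives $\phi^\top C_0\phi\ge(1-2\eta)e^{-B/k}\|\phi\|^2$. The Courant-Fischer theorem completes the proof. ∎

*Proof of Proposition 3.* Let $M_0=\mathbb E[\chi\,yy^\top/\psi(\tau)]$, which is positive definite. Because $\mathbb E[r\mid\tau]=0$, we have $\mathbb E[\chi\,ry^\top]=C_0$. So the second moment matrix of the vector $\chi\cdot(\sqrt\psi\,r,\ y/\sqrt\psi)$ is
$$\begin{pmatrix}\mathbb E[\chi\psi\,rr^\top]&C_0\\ C_0&M_0\end{pmatrix}\succeq0.$$
Taking the Schur complement,
$$\mathbb E[\psi(\tau)\operatorname{Cov}(y\mid\tau)]\succeq\mathbb E[\chi\psi\,rr^\top]\succeq C_0M_0^{-1}C_0.$$
Set $C=C_0/(1-2\eta)$ and $M=M_0/(1-2\eta)^2$. Lemmas 4 and 6 give the first and third claims.

For the trace, let $n=K+B\ge3$. We have $\ln(b/a)\le B+2\ln(4n)$ and $(1-2\eta)^2\ge(n-1)/n$. By (3) and Lemma 5,
$$\operatorname{tr}M\le(d+1)\cdot\frac n{n-1}\cdot\frac{n-1+3\ln(4n)}{K-1}\le(d+1)\Gamma.\qquad∎$$

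## 5 Lower Bounds

### 5.1 No Fixed Design Does Better

**Theorem 7.** For all $K\ge2$ and $B\ge1$,
$$\liminf_{d\to\infty}\mathsf P(d,K,B)\ge\Big(1-\frac{h_K}K\Big)\Big(1+\frac BK\Big).$$

*Proof.* Let $N=d+1$. Let the features be the standard basis vectors of $\mathbb R^N$, projected onto the subspace of zero-sum vectors. Every reward vector is then realizable up to a shift, and
$$\operatorname{tr}I_\theta(S)=\mathbb E\sum_k\Big(1-\sum_ip_{ki}^2\Big).\tag{7}$$

*A fixed design.* By Lemma 1(a), assume that all queries have size $K$. The quantity $\mathbb E\sum_k\sum_ip_{ki}^2$ is the expected sum, over the items $i\in S$, of the choice probability of $i$ at the stage when it is chosen. Let $\tau_i'$ be an independent copy of $\tau_i$. By memorylessness, the expected term of item $i$ is the probability that no other clock of $S$ rings between $\tau_i$ and $\tau_i+\tau_i'$.

Draw the rewards independently and uniformly from $[0,B]$. The variables $\ln\tau_j$ are then independent, with densities at most $1/B$. On the logarithmic scale, the interval above has length $\ln(1+\tau_i'/\tau_i)$, which is standard exponential. So the probability is at least $Q_{K-1}$, where
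$$Q_m=\int_0^Be^{-\ell}(1-\ell/B)^m\,d\ell.$$
Integration by parts gives $Q_m=1-(m/B)Q_{m-1}$ for $m\ge1$. Also $(m+1)Q_m=B\,\mathbb Ee^{-BV}$, where $V$ is the minimum of $m+1$ independent uniform variables on $[0,1]$. This increases with $m$, so $mQ_{m-1}\le(m+1)Q_m$. Together these give $Q_{K-1}\ge B/(K+B)$.

By (7), the trace of any query, averaged over the rewards, is at most $K^2/(K+B)$. Hence every design $\pi$ has a parameter $\theta\in\Theta_B$ with
$$D_\theta(\pi)\le\frac{K^2}{(K+B)\,d}.\tag{8}$$

*The oracle.* At equal rewards, (7) equals $K-h_K$, so $\omega_{ij}=(K-h_K)/(K(K-1))$. Fix $\theta\in\Theta_B$ and $\gamma\in(0,1)$. Split the items into at most $q=\lceil B/\gamma\rceil$ groups, each with reward range at most $\gamma$.

For each group with $n\ge K$ items, the oracle queries a uniformly random $K$-subset of the group with probability $(1-\gamma)n/N$. By Lemma 1(d), this contributes at least
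$$(1-\gamma)e^{-(K+2)\gamma}\,\frac{K-h_K}N$$
times the projection onto the zero-sum vectors supported on the group. These projections are mutually orthogonal and have total rank at least $N-qK$.

With the remaining probability, which is at least $\gamma$, the oracle queries a uniformly random $K$-subset of all items. This makes all $d$ eigenvalues at least $\gamma e^{-(K+2)B}(K-h_K)/N$.

Let $d\to\infty$ and then $\gamma\to0$. We get $\max_{\pi'}D_\theta(\pi')\ge(1-o(1))(K-h_K)/d$, uniformly in $\theta$. Dividing by (8) proves the theorem. ∎

Theorems 2 and 7 together give the law in the title.

**Corollary 8.** As $d\to\infty$, the lower and upper limits of $\mathsf P(d,K,B)$ are both
$$\Big(1+\frac BK\Big)\Big(1+O\Big(\frac{\log K}K\Big)\Big),$$
uniformly in $B$. For every $K\ge2$, both lie between $\frac14(1+B/K)$ and $12(1+B/K)$.

### 5.2 Optimizing the Surrogate Is Not Enough

The objective in [1] is $\log\det V_\pi$, where $V_\pi=\mathbb E_{S\sim\pi}\sum_{\{i,j\}\subseteq S}z_{ij}z_{ij}^\top$. Our design nearly maximizes it.

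Indeed, counting the event that $i$ and $j$ are each drawn once gives $V_{\pi_\mu}\succeq K(K-1)e^{-8(K-2)/d}I$ in standardized features. Every design has $\operatorname{tr}V_\pi\le K^2(d+1)$. So $\det V_{\pi_\mu}^{1/d}$ is at least $(1-1/K)e^{-8K/d}$ times the maximum. An exact maximizer, however, can be a poor design.

**Proposition 9.** Fix $B$ and an even $K$. As $d\to\infty$, there are instances in which a maximizer of $\log\det V_\pi$ has price at least $(1-o(1))e^B/(K\Gamma)$ at some $\theta\in\Theta_B$. For $K=2$, this maximizer is unique.

*Proof.* Place $K/2$ items at each of the points $\pm e_1,\dots,\pm e_d$. Let $\pi$ choose $l\in[d]$ uniformly and query the $K$ items at $\pm e_l$. Then $V_\pi=(K^2/d)I$. Every query has trace at most $K^2$, so $\pi$ is a maximizer. For $K=2$, only antipodal pairs attain this trace, and the determinant forces equal weights on them.

Take $\theta=(B/2)(1,\dots,1)$. Lemma 1(c) gives $D_\theta(\pi)\le K^2e^{-B}/d$. The uniform distribution $\mu$ satisfies (2) with $\Sigma=I/d$. By (5), $D_\theta(\pi_\mu)\ge(1-o(1))K/(\Gamma d)$ in the original features. ∎

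### 5.3 Low Dimension

Theorem 2 contains a factor $\exp(\tilde O(B/d))$. This factor is necessary for $d$ between roughly $\sqrt B$ and $B$.

**Theorem 10.** For $K\le d\le B$,
$$c_1\min\{d,B/d\}-c_2\ln B\ \le\ \ln\mathsf P(d,K,B)\ \le\ c_2\min\{d,B/d\}\ln B.$$

The proof is in Appendix B.1. With Theorem 2, it shows that $\mathsf P(d,K,B)\le\exp(\tilde O(\sqrt B))$ for all $d\ge K$. For fixed $K$, this order is attained near $d=\sqrt B$.

## 6 Squared Error, Finite Budgets and Other Noise

Throughout this section, the features are standardized.

### 6.1 Squared Error

After $T$ queries from $\pi$, the maximum likelihood estimate has asymptotic covariance $\mathcal I_\theta(\pi)^{-1}/T$. Its trace is the expected variance, under $\mu$, of the errors in the rewards. The price $\Gamma$ also applies to this error once a few directions are set aside.

**Proposition 11.** For every $\theta\in\Theta_B$ and $k\in[d]$, there is an orthogonal projection $\Pi$ of rank $d-k+1$ with the following property. For every design $\pi$ with nonsingular information,
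$$\operatorname{tr}\big(\Pi\,\mathcal I_\theta(\pi_\mu)^{-1}\big)\le\Gamma\,e^{8K/d+2B/k}\Big(\frac{d+1}{d-k+1}\Big)^2\operatorname{tr}\big(\Pi\,\mathcal I_\theta(\pi)^{-1}\big).$$

*Proof.* Let $\Pi$ project onto the eigenvectors of $C$ with indices $k,\dots,d$. Then $C^{-1}\Pi C^{-1}\preceq e^{2B/k}I$, so Proposition 3 gives
$$\operatorname{tr}\big(\Pi\,\mathcal I_\theta(\pi_\mu)^{-1}\big)\le e^{8K/d+2B/k}(d+1)\Gamma/K.\tag{9}$$
By the Cauchy-Schwarz inequality and (4),
$$(d-k+1)^2\le\operatorname{tr}\big(\Pi\,\mathcal I_\theta(\pi)\big)\operatorname{tr}\big(\Pi\,\mathcal I_\theta(\pi)^{-1}\big)\le K(d+1)\operatorname{tr}\big(\Pi\,\mathcal I_\theta(\pi)^{-1}\big).$$
Combining the two bounds proves the claim. ∎

With $k=\lceil\sqrt{Bd}\rceil$ and $d\gg K+B$, the factor is $(1+o(1))\Gamma$ and only $o(d)$ directions are excluded.

### 6.2 Finite Budgets

In most directions, the information of $\pi_\mu$ is realized with no exponential burn-in.

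**Proposition 12.** Let $K\le d$, $\theta\in\Theta_B$, $\varepsilon\in[B/d,1/4]$ and $\delta\in(0,1)$. Draw $S_1,\dots,S_T$ independently from $\pi_\mu$, where
$$T\ge c_3\,\frac dK\Big(1+\frac BK\Big)\frac{\ln d\,\ln(d/\delta)}{\varepsilon^3}.$$
With probability at least $1-\delta$,
$$\lambda_j\Big(\frac1T\sum_tI_\theta(S_t)\Big)\ge(1-3\varepsilon)\,\lambda_j\big(\mathcal I_\theta(\pi_\mu)\big)\qquad\text{for all }j>2\varepsilon d.$$

The proof is in Appendix B.2. Each query has rank at most $K-1$. So when $K\ge B$ and $\varepsilon$ is constant, this budget is optimal up to logarithms.

### 6.3 Other Random Utility Models

Algorithm 1 does not use the PL model. Suppose now that the human sorts the scores $u_i+\epsilon_i$, where the $\epsilon_i$ are independent with density $\varphi$. Define the information and the price from the likelihood of the resulting ranking. Gumbel noise gives the PL model, and Gaussian noise gives the Thurstone model.

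**Theorem 13.** Let $\varphi$ be positive and continuously differentiable, with $\int(\varphi')^2/\varphi<\infty$. Fix $B$. If $K\to\infty$ and $d/K^2\to\infty$, then $\operatorname{price}_\theta(\pi_\mu)\to1$, uniformly over all item sets and all $\theta\in\Theta_B$.

The proof is in Appendix B.3. Thus, for long lists, the designer needs to know neither the rewards nor the noise.

## 7 Conclusions

In high dimension, the D-optimal design over $K$-subsets is approximated by sampling from a classical design over single items. The price of fixing this design in advance is $1+B/K$ to leading order, and no fixed design improves on it. Longer lists therefore act as a substitute for adaptivity.

Three questions remain open. For a fixed small $K$, our bounds differ by a constant factor. For $K\gg d$, independent draws repeat too often and Theorem 2 becomes weak. Finally, it would be useful to turn the eigenvalue bounds into finite-sample guarantees on the ranking loss.

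## Appendix A: Related Work

Mukherjee et al. [2] design over a given collection of lists, while Thekumparampil et al. [1] allow any $K$-subset of one list. This freedom is what lets us draw items independently. Both works use curvature bounds of the type in [3], which decay exponentially in $B$.

Lee, Yi and Oh [4] choose subsets adaptively. The leading term of their bound improves with $K$ and has no exponential factor, although a lower-order term does. Zhao and Jun [6] give instance-dependent bounds for adaptive pairwise queries. Lee and Oh [5] compute locally optimal designs for single choices. Our benchmark is the locally optimal design for full rankings, and our design uses no feedback.

In statistics, parameter-dependent designs have been studied for paired comparisons [11]. For rankings, Bayesian D-optimal designs have been compared with other designs by simulation [12]. The Laplacian form in (1) is standard [13], and Goswami [14] studies its spectrum for a single ranking.

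Several ingredients of our proofs have classical origins. The linear subproblem in [1] is a max-sum dispersion problem, whose convex relaxation is known to be nearly tight for large $K$ [15]. The matrix $\mathbb E\operatorname{Cov}(y\mid\tau)$ is the large-sample information of Cox's partial likelihood without censoring [16]. Lemmas 4 and 5 quantify the loss from a finite list. The recovery of scores from ranks in Theorem 13 follows the classical theory of rank tests [17].

## Appendix B: Remaining Proofs

### B.1 Proof of Theorem 10

*Upper bound.* Theorem 2 gives $\ln\mathsf P=O((B/d)\ln B)$.

For the other term, note that the reward range is a norm on $\mathbb R^d$, and $\Theta_B$ is its ball of radius $B$. This ball has a $(1/K)$-net with at most $(1+2BK)^d$ points. By Lemma 1(d), the optimal design at a net point has price at most $e^{2(K+2)/K}\le e^4$ within distance $1/K$ of that point. The uniform mixture of these designs therefore has price at most $e^4(1+2BK)^d$. Its logarithm is $O(d\ln B)$.

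*Lower bound.* We may assume that $\min\{d,B/d\}$ exceeds a large constant, since otherwise the bound follows from $\mathsf P\ge1$. Let
$$\ell=\lfloor d/2\rfloor,\qquad d'=d-\ell,\qquad\beta=\frac{B}{2\ell+2},\qquad n=\lfloor e^{d'/16}\rfloor.$$
By Hoeffding's inequality for random sign vectors, there are unit vectors $a_1,\dots,a_n\in\mathbb R^{d'}$ with $|a_s^\top a_t|\le1/2$ for $s\ne t$. Let $e_1,\dots,e_\ell$ be the standard basis of $\mathbb R^\ell$, and put $e_0=0$. Let $e'_1,\dots,e'_{d'}$ be the standard basis of $\mathbb R^{d'}$.

For $l=0,\dots,\ell$, layer $l$ contains the items $(\pm a_s,e_l)$ for all $s\in[n]$. Layer 0 also contains $(0,0)$ and the items $(e'_j/(2\beta),0)$. The candidate parameters are
$$\theta_s=\big(\beta a_s,\ 2\beta(1,2,\dots,\ell)\big)\in\Theta_B,\qquad s\in[n].$$
Call the items $(\pm a_s,e_l)$ *special* for $s$. Under $\theta_s$, every other item of layer $l$ has reward within $\beta/2$ of $2\beta l$. Such items in different layers therefore differ in reward by at least $\beta$.

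Fix a design $\pi$. For some $s$, a query contains an item special for $s$ with probability at most $K/n$. By Lemma 1(c), each of the last $\ell$ diagonal entries of $\mathcal I_{\theta_s}(\pi)$ is at most $K^2(K/n+e^{-\beta})$. The other diagonal entries are at most $2K^2$. Hadamard's inequality and $\ell\ge d/3$ give
$$D_{\theta_s}(\pi)\le2K^3\big(1/n+e^{-\beta}\big)^{1/3}.$$

The oracle uses the following $d$ pairs with equal probabilities:

- $\{(0,0),\ (e'_j/(2\beta),0)\}$ for $j\in[d']$;
- $\{(a_s,e_{l-1}),\ (-a_s,e_l)\}$ for $l\in[\ell]$.

Each pair has reward gap at most $1/2$, so $\omega\ge1/5$. The $d$ feature differences form a triangular matrix whose determinant has absolute value $(2\beta)^{-d'}$. Thus the oracle attains $D_{\theta_s}\ge1/(20d\beta^2)$. Since $K$, $d$ and $\beta$ are at most $B$, and $\beta\ge B/(2d)$, the bound follows. ∎

### B.2 Proof of Proposition 12

We use the matrix Chernoff bounds [18]. Let $X$ be a sum of independent positive semidefinite $d\times d$ matrices, each of norm at most $L$, with $\mathbb EX=\nu I$. Then for $\varepsilon\in(0,1)$ and $R\ge2e\nu$,
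$$\mathbb P\big(\lambda_1(X)\le(1-\varepsilon)\nu\big)\le d\,e^{-\varepsilon^2\nu/(2L)},\qquad\mathbb P(\|X\|\ge R)\le d\,2^{-R/L}.$$

Write $\mathcal I=\mathcal I_\theta(\pi_\mu)$ and take $k=\lceil\varepsilon d\rceil\ge B$. By (9), the compression of $\mathcal I^{-1}$ to the range of $\Pi$ has trace at most $c_0d(1+B/K)/K$, where we may take $c_0\ge1$. Put
$$\rho=\frac{\varepsilon K}{c_0(1+B/K)}.$$
The compression has at most $\varepsilon d$ eigenvalues above $1/\rho$. By interlacing, $\lambda_j(\mathcal I)\ge\rho$ for all $j>2\varepsilon d$.

Let $Y_t$ be the sum of $yy^\top$ over the $K$ draws of query $t$. Then $I_\theta(S_t)\preceq Y_t$, $\mathbb EY_t=KI$ and $\|Y_t\|\le K(d+1)$. For $R=c_4d\ln d$, define
$$A_t=I_\theta(S_t)\mathbf 1\{\|Y_t\|\le R\},\qquad\bar A=\mathbb EA_t.$$
We have $\varepsilon\ge1/d$ and $B\le d$. So for a large enough $c_4$, the upper tail bound gives
$$\|\mathcal I-\bar A\|\le K(d+1)\,d\,2^{-R/(d+1)}\le\varepsilon\rho.$$

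The matrices $(\bar A+\rho I)^{-1/2}(A_t+\rho I)(\bar A+\rho I)^{-1/2}$ have mean $I$ and norm at most $2R/\rho$. By the lower tail bound, except with probability $d\exp(-\varepsilon^2T\rho/(4R))\le\delta$,
$$\frac1T\sum_tI_\theta(S_t)\succeq(1-\varepsilon)\bar A-\varepsilon\rho I\succeq(1-\varepsilon)\mathcal I-2\varepsilon\rho I.$$
Weyl's inequality and $\lambda_j(\mathcal I)\ge\rho$ complete the proof. ∎

### B.3 Proof of Theorem 13

Shift the rewards into $[0,B]$. Let $\xi_i=-(\varphi'/\varphi)(\epsilon_i)$ and $J=\mathbb E\xi_i^2$. The score of a statistic is the conditional expectation of the full score [19]. Since rankings ignore a common shift, the score of the ranking of $S$ is $\sum_{i\in S}y_i\hat\xi_i$, where $\hat\xi_i$ is the conditional expectation of $\xi_i$ given the ranking. Hence
$$I_\theta(S)\preceq J\sum_{i\in S}y_iy_i^\top.$$
It follows that every design has $D_\theta\le JK(1+1/d)$, and that $\mathcal I:=\mathcal I_\theta(\pi_\mu)\preceq JK\cdot I$.

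*Smallest eigenvalue.* The difference of two noise variables has a continuous positive density. So every pair has information at least $\kappa z_{ij}z_{ij}^\top$, where $\kappa>0$ depends only on $\varphi$ and $B$.

Pair the draws as $(1,2),(3,4),\dots$, and keep the pairs whose items occur only once. The orders of these pairs are independent functions of the ranking, so their informations add. Given the two items of a pair, no other draw repeats them with probability at least $e^{-8K/d}$. Thus the eigenvalues of $\mathcal I/(JK)$ lie in $[\kappa',1]$, where $\kappa'>0$ depends only on $\varphi$ and $B$.

On this interval, $\ln\lambda\ge-(1-\lambda)/\kappa'$. It therefore suffices to show that $\operatorname{tr}\mathcal I\ge(1-o(1))JKd$.

*Trace.* Treat the $K$ draws as distinct items with independent noise, indexed by $\alpha\in[K]$. A repeat occurs with probability at most $K^2/d$, so this changes the trace by at most $JK(d+1)K^2/d=o(JKd)$. From now on, $\hat\xi_\alpha$ is conditioned on both the draws and the ranking. Let $\Delta=\mathbb E(\xi_1-\hat\xi_1)^2$.

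The diagonal terms of $\mathbb E\|\sum_\alpha y_\alpha\hat\xi_\alpha\|^2$ satisfy
$$\mathbb E\|y_\alpha\|^2\hat\xi_\alpha^2\ge dJ-(d+1)\Delta.$$
Given the draws, $\mathbb E|\hat\xi_\alpha\hat\xi_{\alpha'}|\le J$. For $\alpha\ne\alpha'$, we have $\mathbb E(y_\alpha^\top y_{\alpha'})^2=d$. So the off-diagonal terms total at most $K^2J\sqrt d=o(JKd)$ in absolute value. It remains to show that $\Delta\to0$ uniformly.

*Ranks determine the scores.* The scores $Z_\alpha=u_\alpha+\epsilon_\alpha$ are independent with a common distribution function $\Phi$. Over all reward distributions on $[0,B]$, these laws are tight, and their densities are uniformly bounded below on compact sets.

Let $n_1$ be the rank of $Z_1$ counted from the bottom. The law of $n_1/(K+1)-\Phi(Z_1)$ does not depend on $\Phi$, and it concentrates at 0. Hence $\tilde Z=\Phi^{-1}(n_1/(K+1))$ satisfies $\tilde Z-Z_1\to0$ in probability, uniformly in $\Phi$.

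Let $\sigma$ be a continuous function with compact support. The variable $\sigma(\tilde Z-u_1)$ is a function of the draws and the ranking, so
$$\Delta\le\mathbb E\big(\xi_1-\sigma(\tilde Z-u_1)\big)^2.$$
The right side converges uniformly to $\mathbb E(\xi_1-\sigma(\epsilon_1))^2$. Such functions $\sigma$ are dense in $L^2(\varphi)$, so this limit can be made arbitrarily small. ∎
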